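# Rewritability of ELHI⊥ Queries into Conjunctive Regular Path Queries Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph query languages can express many ontology-mediated queries that have no first-order rewriting, but the known criteria for rewriting into regular path queries are only sufficient. We give an exact and effective criterion for ELHI⊥ ontologies combined with unions of nested conjunctive two-way regular path queries. It is decidable whether such a query can be rewritten into a union of conjunctive two-way regular path queries (UC2RPQ), and whether it can be rewritten into a nested one. The least nesting depth of a rewriting is computable.

These results rest on a dichotomy. If there is no rewriting of nesting depth $k$, then evaluation is hard for non-uniform NC¹, even when the answers to any fixed finite set of path queries of depth $k$ are supplied with the data. Hence negation, order and arithmetic on top of these path queries cannot replace nesting. When the actual query is a union of conjunctive queries, deciding UC2RPQ-rewritability is 2ExpTime-complete, just like deciding first-order rewritability.

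## 1. Introduction

Query rewriting lets a database engine answer an ontology-mediated query (OMQ) without reasoning at runtime. When the target is first-order logic (FO), its reach is well understood. Conjunctive queries under DL-Lite ontologies are always rewritable [8]. For richer Horn description logics, one can decide whether a given query is [6].

Graph engines offer a stronger target, since they evaluate regular path expressions. Several recent papers identify ontologies that can exploit this. Dimartino et al. [13] and Löhnert et al. [18] restrict conjunction and inverse roles. Arpasi, Bednarczyk and Ortiz [3], whose paper is our starting point, stratify the concept names of an ELI ontology. They rewrite instance queries into *nested* two-way regular path queries, spending one level of nesting on each stratum. Carral, Gruson and Manière [9] give a condition under which a Horn-ALCHI instance query has a UC2RPQ rewriting, with no nesting at all.

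All these conditions are only sufficient. When one fails, we do not learn whether a rewriting exists. When a nested rewriting is found, we do not learn whether its nesting was necessary. Moreover, practical languages apply relational operations, including difference, to the results of path matching [17]. One might hope that these operations can stand in for nesting.

In this paper we settle these questions for ELHI⊥ ontologies, allowing nested UC2RPQs as the actual queries.

- The least nesting depth of a rewriting, possibly infinite, is computable. So is a rewriting of that depth when it is finite (Theorem 3.6).
- A query with no rewriting of depth $k$ stays NC¹-hard when finitely many fixed path queries of depth $k$ are answered for free. No first-order query over such path atoms expresses it, even with order and arithmetic (Theorem 3.5).
- If the actual query is a union of conjunctive queries, deciding UC2RPQ-rewritability is 2ExpTime-complete (Theorem 3.7).

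The first two results hold for every Datalog query over graphs that comes with an equivalent formula of monadic second-order logic (MSO). We also show that every finite depth is needed for the stratified ontologies of [3].

Earlier decision procedures concern other targets: FO [6], linear Datalog for ontologies without inverse roles [19], and UC2RPQs that can be made non-recursive [4] or of small treewidth [15]. Carvalho, Dalmau and Krokhin [10] characterise the constraint satisfaction problems definable in monadic Datalog stratified by non-linearity. Our dichotomy is in the spirit of the Ajtai–Gurevich theorem [2], with path atoms in place of edges. As in [15], we build an under-approximation and test whether it is exact. The other tools are MSO types, the usual Ramsey argument for finding idempotents, and the classical reading of Boolean formulas as series-parallel networks. To decide whether the depth is finite, we use the boundedness theorem of Blumensath, Otto and Weyer [7].

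## 2. Preliminaries

**KBs.** Fix a finite set $\Sigma$ of concept and role names. An *ABox* is a finite non-empty set of assertions $A(a)$, $r(a,b)$ and $\top(a)$ with $A,r\in\Sigma$. We also view it as a relational structure. A *pointed* ABox has a tuple of distinguished individuals, possibly with repetitions. One pointed ABox *maps to* another if there is a homomorphism that respects these tuples.

An *ELHI⊥ TBox* is a finite set of axioms of the forms
$$A\sqsubseteq B,\qquad A\sqcap B\sqsubseteq C,\qquad A\sqsubseteq\exists s.B,\qquad \exists s.A\sqsubseteq B,\qquad s\sqsubseteq s'.$$
Here $A,B,C$ are concept names, $\top$ or $\bot$, and $s,s'$ are role names $r$ or their inverses $\bar r$. The semantics is the standard one. Axioms with complex concepts are brought into this form using fresh names.

**Automata and paths.** A *0-nested NFA* reads letters $r$ and $\bar r$, which traverse a role assertion, and letters $A?$, which test a concept assertion. A *$(k+1)$-nested NFA* may also read letters $\mathfrak B?$, where $\mathfrak B$ is $k$-nested. Such a letter tests that $\mathfrak B$ has an accepting run from the current individual. The atom $\mathfrak A(x,y)$ says that $\mathfrak A$ has an accepting run from $x$ to $y$. These atoms are MSO-definable.

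Runs are witnessed by *threads*, which are tree-shaped ABoxes with a distinguished start and end.

- A *basic* thread is a single individual with at most one concept name, or two individuals joined by one role assertion in either direction.
- *Concatenation* identifies the end of one thread with the start of the next.
- The *branch* $[E]$ is the thread $E$ with its end moved to its start.
- A *0-thread* is a concatenation of basic threads. A *$(k+1)$-thread* is a concatenation of basic threads and branches of $k$-threads.

The *main path* of a thread leads from its start to its end. To *attach* a thread at $(x,y)$, add a fresh copy and identify its start with $x$ and its end with $y$.

If $\mathfrak A$ is $k$-nested and $\mathcal A\models\mathfrak A(a,b)$, then unfolding a run gives a $k$-thread that satisfies $\mathfrak A$ and maps to $(\mathcal A,a,b)$. If we use shortest runs, its size is polynomial in $|\mathcal A|$ for fixed $\mathfrak A$.

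**Queries.** A *$k$-nested UC2RPQ* is a finite disjunction of existentially quantified conjunctions of equalities and atoms $\mathfrak A(x,y)$, where each $\mathfrak A$ is $k$-nested. For $k=0$ these are the UC2RPQs. We write CQ and UCQ for conjunctive queries and their unions, with equalities allowed.

An *OMQ* is a triple $Q=(\mathcal T,\Sigma,q)$, where $\mathcal T$ and $q$ may use symbols outside $\Sigma$. We write $\mathcal A\models Q(\bar a)$ if $q(\bar a)$ holds in all models of $\mathcal A$ and $\mathcal T$. A *rewriting* of a query $Q$ is a query with the same answers as $Q$ on every ABox over $\Sigma$. A *witness* of $Q$ is a pointed ABox $(\mathcal A,\bar a)$ with $\mathcal A\models Q(\bar a)$.

**Types.** The *$\rho$-type* of a pointed ABox is the set of MSO formulas of quantifier rank at most $\rho$ that it satisfies. We use the following standard facts [12].

- For a fixed number of distinguished individuals there are finitely many $\rho$-types, with a computable bound on their number.
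- Types are effectively *compositional*. The $\rho$-types of the arguments determine the $\rho$-type of the result of taking a disjoint union, or of identifying, repeating, reordering or forgetting distinguished individuals.
- MSO satisfiability over finite structures of a given treewidth is decidable.

All circuit classes and circuit reductions below are non-uniform.

## 3. Nesting Depth and the Rewriting

**Definition 3.1.** The *nesting depth* $\mathrm{nd}(Q)$ is the least $k$ such that some $k$-nested UC2RPQ is a rewriting of $Q$. It is $\infty$ if there is no such $k$. ◂

**Example 3.2.** Let $\Sigma=\{B,r,s\}$. Consider the query $A(x)$ under the TBox
$$\{B\sqsubseteq A,\ \ \exists r.A\sqcap\exists s.\top\sqsubseteq A\}.$$
It asks for an $r$-path to $B$ with an $s$-successor before every step, so its nesting depth is at most 1. The depth is not 0. Long paths of this kind need many individuals of degree three, whereas a UC2RPQ can always be witnessed with a bounded number of them.

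Now replace $s$ by $\bar r$. The side condition becomes automatic after the first step, and
$$B(x)\ \vee\ \exists y,z\,\big(r(z,x)\wedge(r^+B?)(x,y)\big)$$
is a rewriting of depth 0. ◂

Our general results need only three properties of the query.

**Definition 3.3.** A query $Q$ is *tame* if:

1. it is preserved under homomorphisms;
2. it is defined by an MSO formula; and
3. for some $t$, every witness of $Q$ receives a homomorphism from a witness of treewidth at most $t$.

An algorithm is given a tame query as the formula together with $t$. ◂

Every MSO-definable Datalog query is tame, since the unfoldings of a program have treewidth bounded by its rule size. This includes all monadic Datalog queries. The next fact is proved in Appendix A.

**Proposition 3.4.** Every OMQ consisting of an ELHI⊥ TBox and a nested UC2RPQ is effectively tame. ◂

Let $\Phi$ be a finite set of nested NFA. In the *$\Phi$-indexed evaluation* of $Q$, we are given an ABox $\mathcal A$, a tuple $\bar a$, and for each $\mathfrak A\in\Phi$ the correct table of all pairs satisfying $\mathfrak A$. We must decide whether $\mathcal A\models Q(\bar a)$.

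**Theorem 3.5.** Given a tame query $Q$ and $k\in\mathbb N$, one can compute a $k$-nested UC2RPQ $q_k$ such that exactly one of the following holds.

- **(a)** The query $q_k$ is a rewriting of $Q$.
- **(b)** For every finite set $\Phi$ of $k$-nested NFA, the $\Phi$-indexed evaluation of $Q$ is NC¹-hard, under reductions in which each output bit depends on at most two input bits.

In case (b), no first-order formula with $k$-nested NFA as atoms defines $Q$, even with arbitrary built-in relations on the individuals. In particular, $\mathrm{nd}(Q)>k$. ◂

In case (b), counting quantifiers do not help either, unless TC⁰ = NC¹.

**Theorem 3.6.** Given a tame query $Q$, one can compute $\mathrm{nd}(Q)\in\mathbb N\cup\{\infty\}$ and, if it is finite, a rewriting of that depth. ◂

**Theorem 3.7.** For OMQs consisting of an ELHI⊥ TBox and a UCQ, deciding UC2RPQ-rewritability is 2ExpTime-complete. Hardness holds for ELI TBoxes and CQs. ◂

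All values of the nesting depth occur, as we prove in Appendix B.

**Proposition 3.8.** For every $k\in\mathbb N$, some instance query under a TBox that is stratified in the sense of [3] has nesting depth exactly $k$. The query $A(x)$ under $\{\exists r.A\sqcap\exists s.A\sqsubseteq A\}$, with $\Sigma=\{A,r,s\}$, has nesting depth $\infty$. ◂

**The rewriting.** Until the end of Section 6, fix a tame query $Q$. Let $\rho$ be the quantifier rank of its formula, and let $w$ be $t+1$ plus the arity of $Q$. Unless we say otherwise, "type" means $\rho$-type.

By compositionality we can compute the types of $k$-threads, with a representative of each. For every such type $\tau$ there is a $k$-nested NFA $\mathfrak A^k_\tau$ such that
$$\mathcal A\models\mathfrak A^k_\tau(a,b)\quad\text{iff}\quad\text{some $k$-thread of type $\tau$ maps to }(\mathcal A,a,b).$$
Its states are the types of $k$-threads. It starts in the type of the unlabelled one-point thread, concatenates the type of each letter it reads, and accepts in $\tau$. The letter $\mathfrak A^{k-1}_\sigma?$ has the type of $[E]$, where $E$ is any thread of type $\sigma$.

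**Definition 3.9.** Consider an existentially quantified conjunction $\gamma(\bar x)$ of equalities and atoms $\mathfrak A^k_\tau(x,y)$. A *realisation* of $\gamma$ is obtained from its variables by identifying equated ones and attaching, for each atom, a thread of the given type.

Let $q_{k,n}$ be the disjunction of all such $\gamma$ with at most $nw$ quantified variables whose realisations are witnesses of $Q$. ◂

All realisations of $\gamma$ have the same type, so it suffices to test one. Up to repeated atoms there are finitely many $\gamma$. Hence $q_{k,n}$ is computable. The query $q_k$ will be $q_{k,n}$ for the number $n$ computed in Lemma 5.3.

## 4. Soundness

We show that $q_{k,n}$ returns only correct answers, and describe when it finds them.

A *decomposed witness* is a witness $(\mathcal A,\bar a)$ with a rooted tree decomposition in which each node has at most two children. Each bag is listed as a $w$-tuple, possibly with repetitions, and the root bag contains $\bar a$. By tameness, every witness receives a homomorphism from a decomposed one.

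A non-empty set $Y$ of nodes is *closed* if it is closed under least common ancestors. For $v\in Y$, let $v^\uparrow$ be its nearest proper ancestor in $Y$, or $v$ itself if there is none.

**Definition 4.1.** Fix $k$. For closed $Y$, the ABox $\mathcal A_Y$ contains the individuals in the bags of $Y$ and the following threads. For every $v\in Y$, all $x,y\in\mathrm{bag}(v^\uparrow)\cup\mathrm{bag}(v)$ and every $\tau$ with $\mathcal A\models\mathfrak A^k_\tau(x,y)$, attach at $(x,y)$ a $k$-thread of type $\tau$ that maps to $(\mathcal A,x,y)$. We call these the *threads of $v$*.

The set $Y$ is *$k$-sufficient* if it is closed, contains the root, and $\mathcal A_Y\models Q(\bar a)$. ◂

The choice of threads does not affect sufficiency. The ABox $\mathcal A_Y$ maps to $\mathcal A$, fixing the individuals in the bags of $Y$. If $Y$ is the set of all nodes, then $\mathcal A_Y$ contains $\mathcal A$, since every assertion gives a basic thread. So this set is always $k$-sufficient.

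**Lemma 4.2.** Every answer to $q_{k,n}$ is an answer to $Q$. If every decomposed witness has a $k$-sufficient set of size at most $n$, then $q_{k,n}$ is a rewriting of $Q$. ◂

*Proof.* If a disjunct $\gamma$ holds in $(\mathcal A,\bar a)$, then some realisation of $\gamma$ maps to $(\mathcal A,\bar a)$. The realisation is a witness, so $(\mathcal A,\bar a)$ is one too.

Now let $Y$ be $k$-sufficient with $|Y|\le n$. Then $(\mathcal A_Y,\bar a)$ realises a disjunct of $q_{k,n}$, and this disjunct holds in $(\mathcal A,\bar a)$. Under the assumption of the lemma, all decomposed witnesses therefore satisfy $q_{k,n}$. Since $q_{k,n}$ is preserved under homomorphisms, so do all witnesses. ∎

## 5. Completeness

Fix $k$. We show that if sufficient sets have to be large, then case (b) of Theorem 3.5 holds. The first step is that $\mathcal A_Y$ loses no thread types between the individuals it keeps.

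**Lemma 5.1.** Let $Z$ be closed and let $x,y$ occur in bags of $Z$. If $\mathcal A\models\mathfrak A^k_\tau(x,y)$, then $\mathcal A_Z\models\mathfrak A^k_\tau(x,y)$. If $|Z|\ge2$, the threads of the top node of $Z$ are not needed for this. ◂

*Proof.* Let $X$ be the set of individuals in bags of $Z$. Take a $k$-thread of type $\tau$ mapped to $(\mathcal A,x,y)$. Cut it at every individual of its main path that is mapped into $X$. The parts are again $k$-threads.

Remove $Z$ from the decomposition tree. As $Z$ is closed, each remaining component is adjacent either to one node of $Z$ or to two nodes $v^\uparrow,v$. An individual outside $X$ occurs in a single component, and adjacent individuals outside $X$ occur in the same component. An individual of $X$ that occurs in a component also occurs in an adjacent node of $Z$.

It follows that both ends of each part are mapped into $\mathrm{bag}(v^\uparrow)\cup\mathrm{bag}(v)$ for some $v\in Z$. If $v$ is the top node and $|Z|\ge2$, we may use one of its children in $Z$ instead. Replace each part by the thread of $v$ with the same type and ends. The concatenation has type $\tau$ and maps to $(\mathcal A_Z,x,y)$. ∎

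A *box* is a pointed ABox with a left and a right $w$-tuple of *ports*. Its other individuals are *inner*. Boxes are combined as follows, always starting from disjoint copies.

- The *series composition* $P\cdot P'$ identifies the right ports of $P$ with the left ports of $P'$, and keeps the two outer tuples as ports.
- The *parallel composition* $P\parallel P'$ identifies corresponding ports.
- A *context* $U$ is a pointed ABox with $2w$ ports and an answer tuple. Identifying its ports with those of $P$ gives $U[P]$.

Write $P\preceq P'$ if $U[P]\models Q$ implies $U[P']\models Q$ for every context $U$. Write $P\approx P'$ if this holds in both directions.

Both compositions are monotone for $\preceq$. Also, $P\preceq P'$ whenever $P$ maps to $P'$ or has the same type as $P'$. In particular, $P\parallel P\approx P$.

A *bundle* for $P$ is a box consisting of the ports of $P$, without their assertions, and finitely many $k$-threads attached at pairs of ports.

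**Definition 5.2.** A *$k$-obstruction* consists of a context $U$, a box $P$ and a bundle $D$ for $P$ such that:

- **(O1)** $P\cdot P\approx P$ and $D\preceq P$.
- **(O2)** $U[P]\models Q$ and $U[P\cdot D\cdot P]\not\models Q$.
- **(O3)** Let $a,b\ge1$. If a $k$-thread maps to $U[P^a\cdot P\cdot P^b]$ with its ends at two ports of the middle factor, then $D$ has a thread of the same type at the corresponding ports. ◂

Informally, $D$ offers every kind of path that $P$ offers, and yet $Q$ notices when $D$ replaces $P$.

**Lemma 5.3.** Let $\rho'\ge\rho$ be large enough that all atoms $\mathfrak A^k_\tau$ have MSO definitions of rank at most $\rho'$. One can compute a number $n$ with the following property. If some decomposed witness has no $k$-sufficient set of size at most $n$, then there is a $k$-obstruction $(U,P,D)$.

Moreover, $P\cdot P$ and $P$ have the same $\rho'$-type. For $k=0$, both $U$ and $P$ have treewidth at most $2w$. ◂

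*Proof.* By Ramsey's theorem, compute $L$ such that every colouring of the pairs of an $L$-element set by $\rho'$-types of boxes has a monochromatic subset of size four. Put $n=2^{2L}$.

Let $Y$ be a $k$-sufficient set of minimum size for a decomposed witness $(\mathcal A,\bar a)$, and suppose $|Y|>n$. In the tree that $\uparrow$ defines on $Y$, every node has at most two children. So this tree has a descending path with more than $2L$ nodes. Select every second node of the path.

For selected nodes $u$ above $v$, let $Z(u,v)$ contain the nodes of $Y$ that lie in the subtree of $u$ but not strictly below $v$. This set is closed. Let $P(u,v)$ consist of the individuals in its bags and the threads of its nodes other than $u$. The ports are $\mathrm{bag}(u)$ on the left and $\mathrm{bag}(v)$ on the right. Since bags are separators,
$$P(u,v')=P(u,v)\cdot P(v,v')\qquad\text{for $u$ above $v$ above $v'$.}$$

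Colour $\{u,v\}$ by the $\rho'$-type of $P(u,v)$. Take monochromatic nodes $u_0,u_1,u_2,u_3$, listed from the top. Put $P_i=P(u_{i-1},u_i)$ and $P=P_2$. Then $P_1$, $P_2$, $P_3$ and $P\cdot P$ all have the same $\rho'$-type. Let $U$ be the rest of $\mathcal A_Y$, so that
$$(\mathcal A_Y,\bar a)=U[P_1\cdot P_2\cdot P_3].$$

Remove from $Y$ all nodes of $Z(u_1,u_2)$ except $u_1$ and $u_2$. The resulting set $Y'$ is smaller and contains the root. It is closed, because all its nodes strictly below $u_1$ lie in the subtree of $u_2$. Let $D$ be the bundle formed by the threads of $u_2$ in $\mathcal A_{Y'}$. Keeping all other threads as they were, we have
$$(\mathcal A_{Y'},\bar a)=U[P_1\cdot D\cdot P_3].$$

*Condition (O2).* The set $Y$ is sufficient, and by minimality $Y'$ is not. Now use the equalities of types.

*Condition (O1).* We already know $P\cdot P\approx P$. Apply Lemma 5.1 to $Z(u_1,u_2)$. It allows us to replace every thread of $D$ by one of the same type that maps to $P$, with the same ends. The new bundle has the type of $D$ and maps to $P$. Hence $D\preceq P$.

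*Condition (O3).* Distinguish the ports of the middle factor in $U[P^a\cdot P\cdot P^b]$, and those of $P_2$ in $\mathcal A_Y$. The two pointed ABoxes have the same $\rho'$-type. So an atom $\mathfrak A^k_\tau$ that holds between such ports in the first also holds in $\mathcal A_Y$, and hence in $\mathcal A$. By Definition 4.1, $D$ has a thread of type $\tau$ there.

Finally, for $k=0$ the attached threads are paths. The sets $\mathrm{bag}(v^\uparrow)\cup\mathrm{bag}(v)$ then extend to a tree decomposition of $\mathcal A_Y$ of width at most $2w$. ∎

**Lemma 5.4.** If there is a $k$-obstruction, then case (b) of Theorem 3.5 holds. ◂

*Proof.* Fix an obstruction $(U,P,D)$ and a finite set $\Phi$ of $k$-nested NFA. Let $F_0$ be a Boolean variable, and let
$$F_{d+1}=(F_d\vee F_d)\wedge(F_d\vee F_d),$$
with disjoint variables in the four copies. Every function in NC¹ arises from some $F_d$, with $d$ logarithmic in the input length, by substituting literals and constants. It thus suffices to reduce from the evaluation of $F_d$.

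*The ABoxes.* Define
$$G_0=P\cdot P\cdot P,\qquad G_{d+1}=(G_d\parallel G_d)\cdot(G_d\parallel G_d).$$
Each variable of $F_d$ corresponds to a copy of $G_0$ in $G_d$. Call the middle factor of this copy the *switch* of the variable. Folding parallel copies together maps $U[G_d]$ to $U[P^{3\cdot2^d}]$. This sends each switch to a factor that is neither first nor last. Therefore (O3) applies to all threads that map to $U[G_d]$ with both ends at ports of one switch.

Let $\Phi'$ contain the following automata, all of which are $k$-nested.

- For every $\mathfrak B$ that is in $\Phi$ or nested inside a member of $\Phi$, and all states $p,p'$: the automaton $\mathfrak B_{p,p'}$, which is $\mathfrak B$ with initial state $p$ and sole accepting state $p'$.
- For every $\mathfrak B$ nested inside a member of $\Phi$, and every state $p$: the automaton that only performs the test $\mathfrak B_p?$, where $\mathfrak B_p$ is $\mathfrak B$ with initial state $p$.

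Whenever a member of $\Phi'$ holds in $U[G_d]$ between ports $x,y$ of one switch, attach at $(x,y)$ a thread that witnesses this and maps to $(U[G_d],x,y)$. Call the result $H$. It has size polynomial in $4^d$, and it maps to $U[G_d]$ by a homomorphism that fixes $U[G_d]$.

For a truth assignment $\nu$, call an individual *dead* if it is an inner individual of the switch of a false variable. Call it *live* otherwise. Obtain $H_\nu$ from $H$ by deleting all assertions that mention dead individuals, keeping only $\top(a)$ for each of them.

*Claim 1: $H_\nu\models Q$ iff $\nu$ satisfies $F_d$.*

Isolated unlabelled individuals do not affect $Q$, so we ignore the dead ones. A false switch is then a bundle, made of its attached threads and the assertions among its ports. By (O3), each of these has the type of a thread of $D$ at the same ports. Replacing them by those threads and folding duplicates shows that a false switch is $\preceq D$. Likewise, a true switch with its threads lies between $P$ and $P\parallel D$. Since $P\parallel D\preceq P\parallel P\approx P$, it is $\approx P$.

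Put $N=P\cdot D\cdot P$. By (O1),
$$N\preceq P,\qquad N\cdot P\approx P\cdot N\approx N,\qquad N\parallel N\approx N.$$
We show by induction that the box of each subformula is $\approx P$ if the subformula is true, and $\preceq N$ if it is false. We have just seen this for variables.

- A true conjunction gives a box $\approx P\cdot P\approx P$.
- A false conjunction gives a box $\preceq N\cdot P$ or $\preceq P\cdot N$, hence $\preceq N$.
- A true disjunction gives a box that contains the box of a true disjunct and is $\preceq P\parallel P$. So it is $\approx P$.
- A false disjunction gives a box $\preceq N\parallel N\approx N$.

The claim now follows from (O2).

*Claim 2: for $\mathfrak A\in\Phi$ and live $a,b$, we have $H_\nu\models\mathfrak A(a,b)$ iff $H\models\mathfrak A(a,b)$.*

Only the direction from $H$ to $H_\nu$ needs proof. We show it for all automata $\mathfrak B$ occurring in $\Phi$, by induction on their nesting. For those that occur nested, we also show that the test $\mathfrak B?$ stays true at live individuals.

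Take a run of $\mathfrak B$ in $H$ that starts at a live individual. Consider a maximal stretch through dead individuals after which the run continues. It begins at a port $x$ of some switch, in a state $p$, and returns to a port $y$ of the same switch, in a state $p'$. So $\mathfrak B_{p,p'}(x,y)$ holds in $H$, and hence in $U[G_d]$. We attached a thread witnessing this, including all its tests. That thread is present in $H_\nu$, and we reroute the stretch through it.

A run that witnesses a test may also end among dead individuals, having last visited a port $x$ in a state $p$. In that case, finish the run inside the thread attached at $(x,x)$ for $\mathfrak B_p?$.

All remaining steps use assertions among live individuals or tests at live individuals. These tests hold in $H_\nu$ by the inductive hypothesis. This proves Claim 2.

*The reduction.* Output $H_\nu$, with its answer tuple and its tables for $\Phi$. If $a$ and $b$ are live, the entry $\mathfrak A(a,b)$ is the corresponding entry for the fixed ABox $H$. If one of them is dead, the entry is true iff $a=b$ and $\mathfrak A$ accepts on a single unlabelled individual. So every table entry, and every assertion, depends on at most two variables. Claim 1 gives correctness. ∎

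*Proof of Theorem 3.5.* Compute $n$ by Lemma 5.3 and put $q_k=q_{k,n}$. If all decomposed witnesses have $k$-sufficient sets of size at most $n$, then (a) holds by Lemma 4.2. Otherwise (b) holds by Lemmas 5.3 and 5.4.

Suppose a first-order formula with built-in relations defines $Q$, and its other atoms come from a finite set $\Phi$ of $k$-nested NFA. Then the $\Phi$-indexed evaluation of $Q$ is in AC⁰. Under (b) this would put parity in AC⁰, which is impossible [1, 16]. Every $k$-nested UC2RPQ is such a formula, so (a) and (b) exclude each other. ∎

The same argument yields the following.

**Corollary 5.5.** We have $\mathrm{nd}(Q)\le k$ iff, for some $n$, every decomposed witness has a $k$-sufficient set of size at most $n$. ◂

## 6. Computing the Nesting Depth

We now prove Theorem 3.6.

**A given depth.** By Theorem 3.5, $\mathrm{nd}(Q)\le k$ iff $q_k$ is a rewriting. By Lemma 4.2 and tameness, this fails iff some pointed ABox of treewidth at most $t$ satisfies the MSO formula $Q\wedge\neg q_k$. That is decidable. Once we know that $\mathrm{nd}(Q)$ is finite, we can therefore try $k=0,1,2,\dots$ in turn.

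**Finiteness.** We use the following theorem of Blumensath, Otto and Weyer [7], which for finite trees builds on [11].

> Given an MSO formula $\varphi(X,x)$ that is positive in $X$, it is decidable whether its least fixed point is reached after a uniformly bounded number of stages on all finite labelled trees of a given bounded degree.

The theorem also covers simultaneous inductions, since several predicates can be stored on additional leaves. It covers MSO-definable classes of such trees, since the defining sentence can be conjoined to $\varphi$.

A $k$-sufficient set is also $(k+1)$-sufficient. So, by Corollary 5.5, $\mathrm{nd}(Q)$ is finite iff:

> $(\ast)$ For some $n$, every decomposed witness has an $n$-sufficient set of size at most $n$.

We build an induction that is bounded iff $(\ast)$ holds. Encode decomposed witnesses in the usual way as finite labelled trees, in which the ABox is MSO-interpretable [12]. These codes form an MSO-definable class.

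*Measuring the depth.* A *supply* $V$ assigns to every individual a set of types of branches. A *$V$-walk* is a 0-thread mapped into $\mathcal A$, with branches inserted at some of its individuals. A branch inserted at an individual mapped to $a$ must have its type in $V(a)$. A finite automaton computes the type of a $V$-walk. Hence "there is a $V$-walk of type $\tau$ from $x$ to $y$" is expressible in MSO, positively in $V$.

Let $V_0$ be the empty supply. Let $V_{j+1}(a)$ contain the types of $[E]$ for all $V_j$-walks $E$ that start at $a$. By induction on $j$, the types of $V_j$-walks from $x$ to $y$ are exactly the types of $j$-threads that map to $(\mathcal A,x,y)$.

*Recognising sufficient sets.* Call $(V,Y)$ *good* if $Y$ is sufficient when Definition 4.1 is modified to attach a representative of each type of $V$-walk from $x$ to $y$. Then $(V_j,Y)$ is good iff $Y$ is $j$-sufficient. Enlarging $V$ preserves goodness.

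Each attached representative has bounded size. It is determined by a node $v\in Y$, two positions in the bags of $v^\uparrow$ and $v$, and a type. So the modified ABox is the image of the tree, $V$ and $Y$ under an MSO transduction. It follows that goodness is MSO-definable [12]. Let $\mathfrak M$ be a deterministic bottom-up tree automaton that recognises it.

*Measuring the size.* Besides the predicates for $V$, take a predicate $Z_p$ for each state $p$ of $\mathfrak M$. A node $v$ enters $Z_p$ if we can choose

- at most two incomparable proper descendants $v_i$ of $v$, with $v_i$ already in some $Z_{p_i}$, and
- on the part of the subtree of $v$ outside the subtrees of the $v_i$, a subset of the current $V$-labels and at most one node marked as belonging to $Y$,

such that $\mathfrak M$, started in the states $p_i$ at the nodes $v_i$, reaches $p$ at $v$.

Say that the induction *succeeds* when the root enters $Z_p$ for an accepting state $p$. Add a last rule: after success, all predicates become full. All these rules are positive MSO formulas.

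Suppose the induction succeeds at stage $j$. Assembling the choices gives a good pair $(V,Y)$ with $V\subseteq V_j$ and $|Y|\le2^j$. So $Y$ is $j$-sufficient.

Conversely, let $Y$ be $k$-sufficient, and consider the run of $\mathfrak M$ on $(V_k,Y)$. We claim that, unless success occurs earlier, a node with state $p$ whose subtree contains $i$ nodes of $Y$ enters $Z_p$ by stage $k+i+1$. For $i=0$, choose no descendants. For $i>0$, the subtree has a unique top node of $Y$. Mark that node and choose its children, whose subtrees contain fewer nodes of $Y$. Hence success occurs by stage $k+|Y|+1$.

Every decomposed witness has a sufficient set, so the induction always succeeds. It reaches its fixed point at the stage of success or at the next one. Thus it is bounded iff $(\ast)$ holds. This proves Theorem 3.6. ∎

## 7. Complexity

We prove Theorem 3.7. Throughout this section, $k=0$.

**Lower bound.** Deciding FO-rewritability of OMQs with an ELI TBox and a CQ is 2ExpTime-hard [6]. For these OMQs, FO-rewritability coincides with UCQ-rewritability by Rossman's theorem [21].

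Given such an OMQ $Q=(\mathcal T,\Sigma,q)$, take a fresh role name $h$, a fresh concept name $G$, and a fresh copy $A'$ of each concept name $A\in\Sigma$. Define $Q'=(\mathcal T',\Sigma',q')$ as follows.

- The signature $\Sigma'$ contains $h$, the role names of $\Sigma$, and the copies $A'$.
- The TBox $\mathcal T'$ contains $\exists h.\top\sqsubseteq G$ and all axioms $G\sqcap A'\sqsubseteq A$. It also contains each axiom of $\mathcal T$, with $G$ conjoined to its left-hand side and to the filler of every existential restriction.
- The query $q'$ extends $q$ by the atom $G(x)$ for every variable $x$.

For an ABox $\mathcal B$ over $\Sigma'$, let $\mathcal B^h$ be the ABox over $\Sigma$ induced on the individuals with an $h$-successor, with primes dropped. The answers to $Q'$ on $\mathcal B$ are the answers to $Q$ on $\mathcal B^h$, and there are none if $\mathcal B^h$ is empty. So a UCQ rewriting of $Q$ yields one of $Q'$.

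Conversely, suppose $Q'$ has a UC2RPQ rewriting with at most $c$ variables per disjunct. Take a witness of $Q$, prime its concept names, and add an $h$-loop at every individual. The result satisfies the rewriting. It therefore receives a homomorphism from a witness $E$ of $Q'$ that consists of at most $c$ individuals with 0-threads attached. Then $E^h$ is a witness of $Q$ that maps to the original one.

Apart from those $c$ individuals, each individual of $E$ occurs in two role assertions. If it belongs to $E^h$, one of these is an $h$-assertion. Thus $E^h$ consists of at most $c$ individuals with pendant edges, together with isolated edges and points. Folding duplicates gives a witness of size bounded in terms of $c$ and $\Sigma$. Hence $Q$ is UCQ-rewritable.

**Upper bound.** Without nesting, obstructions take a simpler form. A *splitting* of a box $P$ is a bundle of 0-threads that maps to $P$.

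**Lemma 7.1.** A tame query $Q$ has no UC2RPQ rewriting iff there are a context $U$ and a box $P$ such that $P\cdot P\approx P$, $U[P]\models Q$, and $U[P\cdot S\cdot P]\not\models Q$ for every splitting $S$ of $P$.

In that case, for any given $\rho'$, we may take $U$ and $P$ of treewidth at most $2w$, with $P\cdot P$ and $P$ of the same $\rho'$-type. ◂

*Proof.* If there is no rewriting, Lemmas 4.2 and 5.3 give an obstruction $(U,P,D)$ with the additional properties. By (O3), every splitting $S$ of $P$ satisfies $S\preceq D$. Now use (O2).

Conversely, take such $U$ and $P$, and suppose a rewriting has at most $c$ variables per disjunct. It has a match in $U[P^{c+3}]$. Some factor other than the first and the last has no variable mapped to an inner individual. Cut the runs of the match at the ports of this factor. The stretches inside the factor form a splitting $S$, and the rewriting holds in $U[P^a\cdot S\cdot P^b]$ for some $a,b\ge1$. So $U[P\cdot S\cdot P]\models Q$, a contradiction. ∎

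Let $Q$ consist of an ELHI⊥ TBox and a UCQ. Below, "polynomial" and "exponential" refer to the size of $Q$. By [14], we can compute in exponential time a set $\Pi$ of rules and a UCQ $q'$ such that the answers to $Q$ are the answers to $q'$ on the closure of the ABox under $\Pi$. The rules have the forms
$$B_1(x)\wedge\dots\wedge B_j(x)\to B(x),\qquad B'(x)\wedge s(x,y)\to B(y),$$
over polynomially many concept names. Every CQ in $q'$ has at most $m$ variables, where $m$ is polynomial. Here we have absorbed role inclusions into $\Pi$ and $q'$, treated $\bot$ as a concept name, and added the disjunct $\exists x\,\bot(x)$.

Unfolding the rules only attaches trees to a CQ. So $Q$ is tame with $t=m$, and $w$ is polynomial. Call a CQ *small* if it has at most $m$ quantified variables.

*An automaton for threads.* Let $\lambda$ be a set of concept assertions about the two ends of a thread, and let $\gamma(x,y)$ be a small CQ. There is an NFA $\mathfrak N_{\lambda,\gamma}$ of exponential size that accepts the word spelling a 0-thread $E$ iff $\gamma$ holds between the ends in the closure of $E\cup\lambda$.

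The NFA guesses the derived concept names at each individual. For every two adjacent individuals, it also guesses a linear order on their concept assertions; a one-point thread gets a single order. It checks that consecutive orders agree on their overlap, and that each assertion is given or follows by a rule from earlier ones in one of the orders. Since $E$ is a path, these orders have a common linear extension, so the guessed assertions are derivable. The NFA matches $\gamma$ on the fly, remembering which variables have been placed and which are at the current and the previous individual.

*Profiles.* The *profile* of a pointed ABox $(\mathcal A,\bar a)$ records:

1. for each set $\lambda$ of concept assertions about $\bar a$, the small CQs that hold at $\bar a$ in the closure of $\mathcal A\cup\lambda$;
2. for each automaton $\mathfrak N_{\lambda,\gamma}$, the pairs of states connected by a run in $\mathcal A$ from $a_i$ to $a_j$, for all $i,j$.

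For tuples of polynomial length, profiles have exponential size. They are compositional, and can be composed in exponential time. For part 1, exchange derived assertions at the identified individuals until nothing changes, and split the matches of small CQs at these individuals. This is correct because each rule involves a single individual or a single role assertion. For part 2, take a transitive closure.

Part 1 is compositional by itself and determines whether $Q$ holds. So boxes that agree on part 1 are $\approx$-equivalent. Each bit of a profile is MSO-definable. In Lemma 7.1 we may therefore require that $P\cdot P$ and $P$ have the same profile.

*The best splitting.* Part 2 of the profile of $P$ tells us for which ports $x,y$ and which $\lambda,\gamma$ the atom $\mathfrak N_{\lambda,\gamma}(x,y)$ holds in $P$. Choose one witnessing thread in each such case, and let $S_P$ be the resulting splitting.

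In any context, a thread matters only through the small CQs it makes true at its ends, given the concept names that hold there. These CQs include the concept assertions it derives at its ends. Whatever a thread of any splitting contributes in this way, some thread of $S_P$ contributes too. Hence $S\preceq S_P$ for all splittings $S$.

The contributions of $S_P$ are exactly those listed by part 2 of the profile of $P$. So part 1 of the profile of $S_P$ is computable from the profile of $P$, by the same exchange of assertions as above.

*The algorithm.* Contexts and boxes of treewidth at most $2w$ can be built from single assertions by the operations of Section 2, using polynomially many distinguished individuals. Compute by saturation all profiles obtainable with that many distinguished individuals. Search them for a context $U$ and a box $P$ such that $P\cdot P$ and $P$ have the same profile, $U[P]\models Q$, and $U[P\cdot S_P\cdot P]\not\models Q$.

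By Lemma 7.1, the search succeeds iff $Q$ has no UC2RPQ rewriting. There are doubly exponentially many profiles, so this takes doubly exponential time. ∎

## 8. Conclusions and Future Work

For ELHI⊥ ontologies and nested UC2RPQs, the amount of nesting that a rewriting needs can be computed. That amount cannot be lowered by first-order processing of the answers to path queries. In particular, the nested automata of [3] are necessary in general, and each of their rewritings can be effectively brought to its least depth.

Three questions remain open. First, our general procedure relies on MSO and is not elementary. We determined the exact complexity only for depth 0 with UCQs as actual queries, and for instance queries we do not know whether the 2ExpTime bound is tight. Second, GQL patterns can join variables and compare data values under repetition [17]. Our lower bounds do not cover these features, and deciding rewritability into such patterns needs further ideas. Third, it would be useful to know how large rewritings of least depth must be.

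## A. Appendix on Tameness

*Proof of Proposition 3.4.* Let $Q=(\mathcal T,\Sigma,q)$. We use standard facts about Horn description logics; see [5, 14, 19].

- Entailed assertions and inconsistency are MSO-definable over the ABox.
- An entailed concept assertion, or an inconsistency, already follows from a tree-shaped ABox that maps to the given one.
- For consistent $\mathcal A$, the answers to $Q$ are the answers to $q$ in the universal model. This model extends $\mathcal A$ by the entailed assertions and attaches a regular tree of anonymous elements to each individual.
- That tree is computable from the set of concept names entailed for the individual. It maps into every model of $\mathcal T$ at every element that has these names.

*Preservation.* If $\mathcal A$ maps to $\mathcal B$, then every model of $\mathcal B$ and $\mathcal T$ becomes a model of $\mathcal A$ by interpreting individuals along the homomorphism. So $Q$ is preserved under homomorphisms.

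*MSO-definability.* The MSO types of the regular trees are computable by Rabin's theorem [20]. By the composition theorem for generalised sums [22], the truth of $q$ in the universal model is effectively an MSO property of $\mathcal A$ with its entailed assertions. It is therefore an MSO property of $\mathcal A$. Add a disjunct for inconsistency.

*Treewidth.* For an inconsistent witness, take an inconsistent tree that maps to it, together with isolated answer individuals.

Otherwise, let $c$ bound the number of variables in a disjunct of $q$. Unfolding a match gives a finite structure $E$ that satisfies $q$ and maps to the universal model. It consists of at most $c$ elements with threads attached, so its treewidth is at most $c+1$.

Consider a connected component of the elements of $E$ with anonymous images. It is mapped into the tree of a single individual $a$, and all its neighbours are mapped to $a$. Delete the assertions that mention elements of the component. Then contract the component and its neighbours to one element, mapped to $a$. Doing this for all components gives a minor of $E$.

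Replace each remaining role assertion by a copy of an assertion of $\mathcal A$ that entails it. Drop the concept assertions. At each element, attach tree-shaped ABoxes that map to $\mathcal A$ at its image and entail all concept names entailed there.

The result is an ABox over $\Sigma$ of treewidth at most $c+1$ that maps to $\mathcal A$. The structure $E$ maps into every model of this ABox and $\mathcal T$, so the ABox is a witness. ∎

## B. Appendix on the Depth Hierarchy

*Proof of Proposition 3.8.* We use the following measure of undirected forests. The empty forest has *rank* 0. A tree has rank at most $j+1$ if deleting the vertices of some path leaves a forest of rank at most $j$. The rank of a forest is the largest rank of its trees.

Rank does not increase when we pass to subgraphs, and a $k$-thread has rank at most $k+1$. Hence:

> $(\dagger)$ If $\mathrm{nd}(Q)\le k$, there is a number $c$ such that every witness receives a homomorphism from a witness that becomes a forest of rank at most $k+1$ after deleting at most $c$ individuals.

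Call a subtree *pendant* if a single edge joins it to the rest of the tree. A path meets at most two of any three disjoint pendant subtrees. So three disjoint pendant subtrees of rank at least $j$ force rank at least $j+1$.

*Finite depths.* For $1\le i\le k+1$, take the axioms
$$B_i\sqsubseteq A_i,\quad\exists s_i.A_i\sqsubseteq A_i,\quad C_i\sqcap M\sqsubseteq A_i,\quad\exists r_i.C_i\sqsubseteq C_i,\quad A_i\sqcap A_{i-1}\sqsubseteq C_i.$$
Let $\Sigma$ consist of $A_0$, $M$ and all $B_i,r_i,s_i$. Placing $\Sigma$ at level 0 and $A_i,C_i$ at level $i$ gives a stratification in the sense of [3].

The query $A_i(x)$ holds iff some path from $x$ matches
$$(s_i^*\;M?\;r_i^*\;A_{i-1}?)^*\;s_i^*\;B_i?,$$
where $A_{i-1}?$ tests the previous query. So $\mathrm{nd}(A_{k+1}(x))\le k$. It remains to exclude depth $k-1$ when $k\ge1$.

Fix $n\ge3$. Let $W_0$ be a single individual labelled $A_0$. Let $W_i$ be a directed path spelling $(s_ir_i)^n$, rooted at its first individual, with

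- $M$ after each $s_i$-edge,
- a copy of $W_{i-1}$ rooted after each $r_i$-edge, and
- $B_i$ at the last individual.

Then $W_i$ is a witness of $A_i(x)$. In $W_i$, a match of the expression from the root must traverse the whole path, and must test $A_{i-1}$ after every $r_i$-edge. By induction on $i$, every witness of $A_i(x)$ that maps to $W_i$ contains a copy of $W_i$.

A *segment* of $W_i$ consists of three consecutive copies of $W_{i-1}$ and the path between them. Segments of $W_i$ have rank at least $i$. This is clear for $i=1$. For $i>1$, each of the three copies without its root is a pendant subtree that contains a segment of $W_{i-1}$.

For $n\ge3(c+1)$, the tree $W_{k+1}$ has $c+1$ disjoint segments. Deleting $c$ individuals leaves one of them intact, with rank at least $k+1$. This contradicts $(\dagger)$ for depth $k-1$.

*Infinite depth.* Take the complete binary tree of height $n$ with $r$- and $s$-children and with $A$ at the leaves. It is a witness, and by induction on $n$ every witness that maps to it contains a copy of it. A complete binary tree of height $2j$ has rank greater than $j$, by the observation on pendant subtrees. For large $n$, such a subtree survives the deletion of any $c$ individuals. So $(\dagger)$ fails for every $k$. ∎
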